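# Detection Thresholds for Hidden Order Statistics, and the Longest Chain in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baker's copulas are built by sorting $n$ draws of each of $p$ variables and matching equal ranks. Here the $n$ vectors so obtained are mixed with vectors of independent variables, giving $N$ in all. We ask when their presence can be detected with vanishing error probabilities, the marginals being continuous and possibly unknown. For $p=3$ there is a sharp threshold at $N=n^3\log n/(4\sqrt3\,\pi)$. For fixed $p\ge4$ the threshold has order $n^p$, and it lies between two bounds that are both $(e+o(1))(n/e)^p$ as $p\to\infty$. The methods also give the second term of the constant $c_p$ for which the longest chain among $N$ uniform points of $[0,1]^p$ has length asymptotic to $c_pN^{1/p}$. As $p\to\infty$,
$$c_p=e-\frac{2\pi^2e+o(1)}{(p\log p)^2}.$$

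## 1. Introduction

Sorting is a simple way to make random variables dependent without changing their marginal distributions. In the construction of Baker [1, 2], $n$ independent values of each of $p$ variables are sorted, and the $k$th order statistics are collected into one vector. We call these $n$ vectors a *batch*. A random member of the batch has the copula of order $n$, and mixing this with independence gives the mixture copula. Baker [2] suggests that a simulation could keep the unused members of a batch for later use, and also relates the bivariate density to a random walk. This paper studies what can be seen in a dataset that contains one whole batch.

The model is as follows. Under the null hypothesis, a table of $N$ rows and $p$ columns has independent entries, with one continuous distribution for each column. Under the alternative, $n$ of the rows are replaced by a batch, and all rows are shuffled. Each row then has Baker's mixture copula with weight $q=n/N$. The same data arise if the columns of part of a table are sorted separately by mistake.

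Let $n\to\infty$ with $p$ fixed and $N=N(n)\ge n$. The batch is *detectable* if there are tests whose two error probabilities tend to zero. It is *hidden* if every sequence of tests with size tending to zero has power tending to zero, that is, if the alternative is contiguous to the null.

Write $x<y$ when every coordinate of $x$ is less than that of $y$, and call a totally ordered set a *chain*. The likelihood ratio is
$$(n!)^{p-1}\binom Nn^{-1}\times(\text{number of chains of }n\text{ rows}).$$
It depends only on ranks, so knowing the marginals makes no difference, and we take them to be uniform. It can be computed in $O((n+p)N^2)$ arithmetic operations, by counting the chains of each length that end at each row.

The closest earlier work is that of Pinsky [3, 4] for $p=2$. He showed that the total variation distance between the hypotheses tends to zero if $n=o(N^{2/5})$, and does not if $n/N^{4/9}\to\infty$. Only $p\ge3$ is treated here. A related problem, that of a lattice path in Gaussian noise, was studied by Arias-Castro et al. [5].

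An obvious test statistic is the length of the longest chain. Bollobás and Winkler [6] proved that under the null this length, divided by $N^{1/p}$, tends in probability to a constant $c_p$, with
$$\frac{p^2}{(p!)^{1/p}\,\Gamma(1/p)}\le c_p<e .$$
Thus $0<e-c_p=O(p^{-1}\log p)$. We know of no earlier determination of the order of $e-c_p$.

Some standard facts will be needed. Let $|x|$ be the $\ell^1$ norm, and let $d(x)=\max_i x_i-\min_i x_i$. Let $S_0=0,S_1,\ldots$ be the random walk in $\mathbb R^p$ whose steps have independent unit exponential coordinates. The pdf of $S_k$ is
$$f_k(y)=\prod_{i=1}^p g_k(y_i),\qquad g_k(t)=t^{k-1}e^{-t}/(k-1)!,$$
and we put $G=\sum_{k\ge1}f_k$. We have $\sum_k g_k(t)=1$ and $g_k(t)\le k^{-1/2}$. Also $g_k(t)\le(2et)^{-1/2}$, because $\max_t t^{1/2}g_k(t)$ decreases with $k$. The arithmetic-geometric mean inequality gives $f_k(y)\le g_k(|y|/p)^p$, so that
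$$f_k(y)\le\min\{k^{-p/2},(2e|y|/p)^{-p/2}\},\qquad G(y)\le\min\{1,(2e|y|/p)^{-(p-1)/2}\}.\tag{1}$$

Scale the unit cube to $[0,n+1]^p$, with far corner $z$, and let $U_1<\dots<U_n$ be the scaled batch. Put $U_0=0$ and $U_{n+1}=z$. The batch is distributed as the walk conditioned on $S_{n+1}=z$. It can also be written $U_j=DS_j$, where $D$ is the diagonal matrix with $DS_{n+1}=z$.

Let $n'=\lfloor n/2\rfloor$. Since $f_{n+1}(z)$ has order $n^{-p/2}$, the law of $(U_1,\ldots,U_{n'})$ has bounded density $f_{n+1-n'}(z-S_{n'})/f_{n+1}(z)$ relative to that of $(S_1,\ldots,S_{n'})$. Hence, to show that an event involving only the first $n'$ batch points has probability tending to one, we may replace them by the walk.

This completes the background. Section 2 sets up the likelihood calculations, sections 3 and 4 give the thresholds, and section 5 treats the longest chain. The letters $C,c$ denote positive constants that do not depend on $n$.

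## 2. Properties of the likelihood ratio

### 2.1 The Poisson form

Let $\Pi$ be a Poisson process of intensity $\lambda=\lambda(n)$ on the scaled cube, independent of the batch. The Poisson form of the problem is to test $\Pi$ against $\Pi\cup\{U_1,\ldots,U_n\}$.

**Lemma 1.** *Let $p\ge3$, and let $\lambda$ be bounded away from zero. If the batch is hidden in the Poisson form and $\liminf N/(\lambda n^p)>1$, it is hidden in the table. If it is detectable in the Poisson form and $\limsup N/(\lambda n^p)<1$, it is detectable in the table.*

*Proof.* In the first case, add uniform points to the Poisson data until there are $N$. Under either hypothesis this produces the table, except on an event of vanishing probability.

In the second case, let $M$ be Poisson with mean $\mu=\lambda(n+1)^p$, and add $M-N$ uniform points to the table. This is possible with probability tending to one. The number of background points is then $M$ under the null and $M-n$ under the alternative. The laws of $M$ and $M-n$ differ in total variation by at most $n\mu^{-1/2}\to0$. ∎

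Let $\nu$ be a probability or subprobability density on chains of $m$ points, and put
$$\Lambda(\Pi)=\lambda^{-m}\sum_{x_1<\dots<x_m\text{ in }\Pi}\nu(x).$$
Mecke's formula [7, ch. 4] gives $E\{\Lambda(\Pi)\varphi(\Pi)\}=\int\nu(s)E\varphi(\Pi\cup s)\,ds$ for $\varphi\ge0$. So if $\nu$ has mass one, $\Lambda$ is the likelihood ratio for adding a chain with pdf $\nu$. In either case,
$$E\Lambda^2=\int\nu(s)Z(s)\,ds,\qquad Z(s):=E\Lambda(\Pi\cup s)=\sum_{r\ge0}\lambda^{-r}\sum_{a,b}\nu_b(s_{a_1},\ldots,s_{a_r}).\tag{2}$$
Here $a$ and $b$ run over increasing $r$-tuples from $\{1,\ldots,m\}$, and $\nu_b$ is the marginal density of the points numbered $b_1,\ldots,b_r$.

For the batch this becomes
$$Z(U)=\frac1{f_{n+1}(z)}\sum_{r\ge1}\lambda^{1-r}\sum_{k,l}\prod_{i=1}^r f_{l_i}(U_{a_i}-U_{a_{i-1}}),\tag{3}$$
where $k$ and $l$ run over compositions of $n+1$ into $r$ positive parts, and $a_i=k_1+\dots+k_i$.

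If $Z(U)$ is bounded in probability, then by Markov's inequality so is $\Lambda$ under the alternative. The batch is then hidden, since for every $t$ the power of a test is at most $t$ times its size plus the alternative probability that $\Lambda>t$.

### 2.2 The second moment

For $m=k+l-2$,
$$g_k(t)g_l(t)=\binom m{k-1}2^{-m}g_{m+1}(2t).\tag{4}$$
It follows that $f_kf_l\le C(k+l)^{-p}$, and that $\sum_{k+l=m+2}f_kf_l$ is $\beta_m$ times the pdf of $S_{m+1}/2$, where
$$\beta_m=2^{-p(m+1)}\sum_{j=0}^m\binom mj^p\sim 2^{-p}p^{-1/2}(\pi m/2)^{-(p-1)/2}.\tag{5}$$
The last step is the normal approximation to the binomial. The pdf of Baker's copula of order $m+1$ at the centre of the cube is $2^p(m+1)^{p-1}\beta_m$.

**Lemma 2.** *The batch is hidden in the Poisson form if $\limsup\lambda^{-1}\sum_{m\le2n}\beta_m<1$.*

*Proof.* From (3),
$$EZ(U)=f_{n+1}(z)^{-2}\sum_{r\ge1}\lambda^{1-r}\sum_{k,l}\int_{y_1+\dots+y_r=z}\prod_i f_{k_i}(y_i)f_{l_i}(y_i)\,dy_1\cdots dy_{r-1}.$$
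Some $i$ has $k_i+l_i\ge 2(n+1)/r$. Its factor is at most $C(r/n)^p$, and its $k_i,l_i,y_i$ are determined by the others. Therefore
$$EZ(U)\le C\sum_{r\ge1}r^{p+1}\Big(\lambda^{-1}\sum_{m\le2n}\beta_m\Big)^{r-1},$$
which is bounded. ∎

## 3. The trivariate model

**Theorem 1.** *Let $p=3$ and $\alpha=1/(4\sqrt3\,\pi)$. The batch is hidden if $\liminf N/(n^3\log n)>\alpha$, and detectable if $\limsup N/(n^3\log n)<\alpha$.*

By (5), $\beta_m\sim\alpha/m$, so the first assertion follows from Lemmas 1 and 2. For the second, it suffices to construct a test in the Poisson form when $\lambda=\alpha'\log n$ and $0<\alpha'<\alpha$.

That the second moment should give the exact answer is suggested by the work of Caravenna, Sun and Zygouras [8] on directed polymers in $2+1$ dimensions. Multilinear statistics like the one below were used for lattice polymers by Berger and Lacoin [9].

### 3.1 The test

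Choose $\delta>0$ with $(1-\delta)\alpha>\alpha'$. Put $\ell=\lfloor n^{1-\delta}\rfloor$ and $r=\lfloor\sqrt{\log n}\rfloor$, so that $(\log n)^{O(r)}=n^{o(1)}$. Define
$$\mathcal T=\{x>0:|x|\le n,\ d(x)\le n^{1/2}\log n\},$$
$$\mathcal R=\{y>0:|y|\le\ell,\ d(y)\le(1+|y|)^{1/2}\log n\},$$
and let $K=G1_{\mathcal R}$. By (1), $K\le1$ and $K(y)\le2/(1+|y|)$.

Put $\kappa=\int K^2$ and $\kappa'=\sum_{k\le\ell}\int Kf_k\le\kappa$. From (4),
$$\kappa=\sum_m\beta_m\Pr(S_{m+1}/2\in\mathcal R).$$
The probability tends to one uniformly for $m\le\ell/2$, and is at most $e^{-cm}$ for $m\ge\ell$. The terms with $m\le\ell/2$ are all included in $\kappa'$. Hence $\kappa\sim\kappa'\sim(1-\delta)\alpha\log n$.

Now let
$$F(x_0,\ldots,x_r)=1_{\mathcal T}(x_0)\prod_{i=1}^rK(x_i-x_{i-1}),$$
which for large $n$ is supported on chains inside the cube. For an observed point set $\omega$, the statistic is
$$X(\omega)=\sum_{A\subseteq\{0,\ldots,r\}}(-\lambda)^{r+1-\#A}\sum_{x_A\in\omega^A}\int F\,dx_{A^c}.$$
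The test rejects when $X>\mu_n/2$, where $\mu_n=\lfloor n/4\rfloor(\kappa')^r$.

Under the null, $X$ is the multiple Wiener–Itô integral $I(F)$. For a function $\varphi$ of $t\ge1$ points supported on increasing tuples, $I(\varphi)$ has mean zero and variance $\lambda^t\int\varphi^2$ [7, ch. 12]. As $\mathcal T$ has volume $O(n^2\log^2n)$,
$$\operatorname{Var}I(F)/\mu_n^2\le C\log^3n\,\{\lambda\kappa/(\kappa')^2\}^r\to0.\tag{6}$$
So the size tends to zero.

### 3.2 The power

Replace the first $n'$ batch points by the walk. Let $\mathcal E$ be the event that $S_1,\ldots,S_{n'}$ have the following properties.

1. No slab $\{t\le|x|\le t+1\}$ contains more than $\log^2n$ of them.
2. If $0\le j-i\le\ell$, then $|S_j-S_i|\le4\ell$ and $d(S_j-S_i)\le\ell^{1/2}\log n$.
3. $S_j\in\mathcal T$ for $1\le j\le n/4$, and $|S_{n'}|>n+r\ell$.

The first fails with probability at most $n/(3\lfloor\log^2n\rfloor)!$. With Chernoff bounds for the others, $\Pr(\mathcal E^c)\le e^{-c\log^2n}$. On $\mathcal E$, the later batch points do not contribute to $X$, and for every $x$
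$$\sum_jK(S_j-x)+\sum_jK(x-S_j)\le C\log^3n.\tag{7}$$

Separating the walk points from those of $\Pi$ gives
$$X=\sum_AI(F_A),\qquad F_A(x_{A^c})=\sum_{x_A\text{ on the walk}}F(x).$$
The term with $A$ empty is $o(\mu_n)$ in probability, by (6).

The term in which $A$ contains every index is simply the sum of $F$ over the walk. On $\mathcal E$ it is at least $\sum_{j\le n/4}Y_j$, where
$$Y_j=\sum\prod_{i=1}^rK(S_{j_i}-S_{j_{i-1}}),$$
the sum being over $j_0=j$ and $1\le j_i-j_{i-1}\le\ell$. We have $EY_j=(\kappa')^r$. Also $Y_j\le\ell^r$ always, and $Y_j\le(C\log^3n)^r$ on $\mathcal E$, so $EY_j^2\le n^{o(1)}$. As $Y_i$ and $Y_j$ are independent for $|i-j|\ge r\ell$, their sum has variance at most $n^{2-\delta+o(1)}$. It is therefore $(1+o(1))\mu_n$ in probability.

For any other $A$, call the variables with indices outside $A$ *free*. We bound $\int F_A^2$ on $\mathcal E$.

Consider successive free variables $x<x'$, with $j-1\ge0$ walk points between them, and put $y=x'-x$. One of the $j$ increments has size at least $|y|/r$. Bound its factor by $2r/(1+|y|)$, and sum over the walk points by (7), working outwards from that increment. The result is at most
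$$2r^2(C\log^3n)^{j-1}/(1+|y|).$$
It vanishes unless
$$y>0,\qquad |y|\le r\ell,\qquad d(y)\le r(1+|y|)^{1/2}\log n,\tag{8}$$
and the integral of $(1+|y|)^{-2}$ over this region is $O(r^2\log^3n)$. Walk points before the first free variable or after the last are also summed by (7).

Since $A$ is not empty, the first free variable equals $S_j\pm y$ for some $j$ and some $y$ satisfying (8). By property 2, such points are covered by $O(n/\ell)$ sets of length $O(r\ell)$ along the diagonal and width $O(r\ell^{1/2}\log n)$. Their total volume is at most $\ell n^{1+o(1)}$.

All other factors multiply to $(\log n)^{O(r)}$, so the variance of $I(F_A)$ given the walk is at most $n^{2-\delta+o(1)}$, uniformly in $A$. There are only $n^{o(1)}$ sets $A$, so these terms sum to $o(n)$ in probability. Thus $X\ge(1-o(1))\mu_n$ with probability tending to one, and Theorem 1 is proved. ∎

## 4. Multivariate models

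For $p\ge4$ the series $\sum\beta_m$ converges, and the logarithm disappears.

**Theorem 2.** *Let $p\ge4$ be fixed.*

*(a) The batch is hidden if $\liminf N/n^p>\sum_{m\ge0}\beta_m$.*

*(b) It is detectable if $\limsup N/n^p<\lambda_p:=\{(p-1)/(p+1)\}^{p(p-1)/2}$.*

*(c) For each $A>e$ there is a $p_0(A)$ such that, if $p\ge p_0(A)$, the batch is hidden whenever $\liminf N/(n/e)^p\ge A$.*

Since $\lambda_p=e^{1-p+O(1/p)}$, parts (b) and (c) locate the threshold at $N=(e+o(1))(n/e)^p$, where first $n\to\infty$ and then $p\to\infty$. Part (a) follows from Lemmas 1 and 2. It is far from sharp for large $p$, as $\beta_0=2^{-p}$.

### 4.1 A scan test

To prove (b), fix $0<\lambda<\lambda_p$. Put $a=(p-1)/(p+1)$ and $I=a-1-\log a$. Then
$$\log\{\lambda(ea)^p\}+\tfrac12p(p+1)I=\log(\lambda/\lambda_p)<0.$$
We can therefore choose $\tau$, slightly less than $1/(pI)$, with
$$\tfrac12(p+1)+\tau\log\{\lambda(ea)^p\}<0.$$
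Let $k=\lfloor\tau\log n\rfloor$, and define $\mathcal T\subset\mathbb R^p$ as in section 3.1. Reject if the data contain a chain $x_0<\dots<x_k$ with $x_0\in\mathcal T$ and $|x_k-x_0|\le apk$.

Under the null, the expected number of such chains is at most
$$\lambda^{k+1}\operatorname{vol}(\mathcal T)\frac{(apk)^{pk}}{(pk)!}\le n^{(p+1)/2+o(1)}\{\lambda(ea)^p\}^k\to0.$$

Under the alternative, we may again use the walk. With probability tending to one, its first $\lfloor n/(p+1)\rfloor$ points lie in $\mathcal T$. They contain $n^{1-o(1)}$ disjoint runs of $k$ steps. By Cramér's theorem, each run has total size at most $apk$ with probability $n^{-\tau pI+o(1)}$. The runs are independent and $\tau pI<1$, so the power tends to one. ∎

### 4.2 A fractional moment

The proof of (c) uses two devices from polymer theory: conditioning on one path (Birkner [10]), and fractional moments (Evans and Derrida [11]). Our moment has order slightly above $2/(p-1)$, which corresponds to the critical exponent found for lattice polymers by Junk and Lacoin [12]. The terms must be grouped before the moment is taken if the constant $e$ is to be reached.

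**Lemma 3.** *Fix $\varepsilon>1$ and let $\lambda'=e^{\varepsilon-p}$. For integers $0\le a<b$ put*
$$W(a,b)=\sup_D G(D(S_b-S_a))/\lambda',$$
*where $D$ runs over diagonal matrices with entries within $p^{-2}$ of one. Put $W(a,b)=0$ for $a\ge b$. For all large $p$, the matrix powers of $W$ satisfy $\sum_{r\ge0}\sum_bW^r(0,b)<\infty$ almost surely.*

*Proof.* Constants in this proof do not depend on $p$. Choose $\delta>0$, $s$ and $\eta\in(0,1)$ with $1<s<\varepsilon-\delta$ and $s(1-\eta)>1$. Put
$$h=\lceil p^{1-\eta}\rceil,\qquad\theta=\frac{2s}{p-1},\qquad u(a,b)=(\lambda')^{a-b}e^{-|S_b-S_a|}.$$
Note that $u(a,b)u(b,b')=u(a,b')$ for $a\le b\le b'$.

Write $k=b-a=jh+i$ with $0\le i<h$. Call $(a,b)$ *typical* if

- (i) $|S_b-S_a|\ge0.8pk$;
- (ii) $|S_b-S_{b-i}|\le pi+p/100$;
- (iii) when $k=1$, the coordinates of $S_b-S_a$ have product at most $e^{-p/10}$.

By Chernoff bounds, these fail with probabilities at most $e^{-cpk}$, $e^{-cp/h}$ and $e^{-cp}$. For the last, the square root of the product has mean $\Gamma(3/2)^p$.

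If $k\ge2$ and (i) holds, then $|D(S_b-S_a)|\ge0.75pk$, and (1) gives
$$W(a,b)\le\omega(k):=(1.9/k)^{(p-1)/2}.\tag{9}$$
If (ii) also holds, then $u(b-i,b)\ge e^{-p/100-\varepsilon h}\ge e^{-p/50}$, so that
$$W(a,b)\le e^{p/50}\omega(k)\,u(b-i,b).\tag{10}$$
For a typical pair with $k=1$, the expansion $G(y)=e^{-|y|}\sum_{l\ge0}(y_1\cdots y_p)^l/(l!)^p$ gives $W(a,b)\le(1+o(1))u(a,b)$. Also $he^{p/50}\omega(2)\to0$.

For large $p$ we therefore have the entrywise bound
$$W\le W_0+W_1+W_2R_h,$$
where the matrices are as follows, with unspecified entries zero.

- $W_0(a,b)=\gamma_{b-a}u(a,b)$ for $1\le b-a<h$, with nonrandom $\gamma_k\ge0$ of sum at most $e^\delta$.
- $W_1$ is the restriction of $W$ to pairs that are not typical.
- $W_2(a,a+jh)=e^{p/50}\omega(jh)$ for $j\ge1$.
- $R_h(a,b)=u(a,b)$ for $0\le b-a<h$.

Let $R(a,b)=e^{\delta(b-a)}u(a,b)$ for $b\ge a$. The numbers $\gamma_ke^{-\delta k}$ sum to at most one, so their renewal sequence is bounded by one. Hence $\sum_rW_0^r\le R$. Since also $R_hR\le hR$,
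$$\sum_{r\ge0}W^r\le\sum_{J\ge0}R\{(W_1+hW_2)R\}^J.\tag{11}$$

Now $ER(0,k)^\theta=\phi^k$, where
$$\phi=e^{\theta(p-\varepsilon+\delta)}(1+\theta)^{-p}\le e^{-\theta(\varepsilon-\delta-p\theta/2)}\le1-c/p.$$
So $\sum_kER(0,k)^\theta=O(p)$. Because $\omega(k)^\theta=(1.9/k)^s$,
$$\sum_k\{hW_2(0,k)\}^\theta=O(h^{-s})=o(1/p).$$
Finally $W^\theta\le e^{p\theta}\le C$ always. With (9) and the failure probabilities, this gives
$$\sum_kEW_1(0,k)^\theta=O(e^{-cp/h})=o(1/p).$$

Expand the sum of row $0$ on the right of (11), and use $(\sum x_i)^\theta\le\sum x_i^\theta$. The factors in each term depend on disjoint sets of steps, and are independent. The $\theta$th moment is thus at most $O(p)\sum_J\{O(p)\,o(1/p)\}^J$, which is finite for large $p$. ∎

To prove (c), choose $\varepsilon$ with $e<e^\varepsilon<A$, fix a large $p$, and take $\lambda'<\lambda<Ae^{-p}$. In each term of (3), some $l_i$ is at least $(n+1)/r$, so its factor is at most $Cr^{p/2}f_{n+1}(z)$. This $l_i$ is determined by the others, and summing over those replaces each remaining $f$ by at most $G$. As $r^{p/2}\lambda^{1-r}\le C(\lambda')^{1-r}$, splitting the term at gap $i$ gives $Z(U)\le CZ^+Z^-$, where
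$$Z^+=\sum_{r\ge0}\ \sum_{0=a_0<\dots<a_r\le n}\ \prod_{i=1}^rG(U_{a_i}-U_{a_{i-1}})/\lambda'.$$
Here $Z^-$ is the same function of the reflected batch $z-U_{n+1-j}$, and has the same law as $Z^+$.

In the representation $U_j=DS_j$, the matrix $D$ tends to the identity. So with probability tending to one, $Z^+$ is at most the finite sum in Lemma 3. Hence $Z(U)$ is bounded in probability, and Lemma 1 completes the proof of Theorem 2. ∎

## 5. The longest chain

**Theorem 3.** *As $p\to\infty$,*
$$c_p=e-\frac{2\pi^2e+o(1)}{(p\log p)^2}.$$

The value $e$ comes from counting chains as though they never met. However, $k$ steps of the walk spread over a volume of only about $k^{p/2}$, and chains more numerous than the points available must merge. The effect is to confine the excess $|x_j|-pj$ to a strip of width about $\frac12p\log p$, and the theorem gives the cost of this confinement.

A correction of this form was predicted for fronts with a cutoff by Brunet and Derrida [13]. Moment calculations in a strip were used for branching random walks by Gantert, Hu and Shi [14]. Here no cutoff is imposed, and the width comes from the geometry.

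### 5.1 Preliminary estimates

Constants in this section do not depend on $p$, and $\Pi$ is a Poisson process on the whole positive orthant.

Let $H(\mu)$ be the length of the longest chain in a box where the mean number of points is $\mu$. Its law depends only on $\mu$ and $p$, and $H(\mu)/\mu^{1/p}\to c_p$ in probability [6]. Placing equal cubes along a diagonal shows that $EH(\mu)\le c_p\mu^{1/p}$.

We also use the inequality of Boucheron, Lugosi and Massart [15] for the longest chain among independent points:
$$\Pr(H\ge EH+t)\le\exp\{-t^2/(2EH+2t/3)\}.\tag{12}$$
It applies to $M$ trials that each yield a point with probability $\mu/M$, and so to the Poisson limit.

The excess $V_j=|S_j|-pj$ is a centred random walk with step variance $p$. For a width $w$, write
$$\epsilon_w=\pi^2p/(2w^2).$$

**Lemma 4.** *Fix $\eta\in(0,1)$, and let $w^2/p\to\infty$. There is a constant $t_0$ such that, with $T=\lceil t_0w^2/p\rceil$ and $p$ large, the following hold. From any starting point, $V$ stays in $[-w/2,w/2]$ for $T$ steps with probability at most $e^{-(1-\eta)\epsilon_wT}$. From any starting point in $[-w/4,w/4]$, it does so and ends in $[-w/4,w/4]$ with probability at least $e^{-(1+\eta)\epsilon_wT}$.*

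*Proof.* For Brownian motion in a unit interval up to time $t_0\ge1$, the eigenfunction expansion bounds the first probability above by $Ce^{-\pi^2t_0/2}$ and the second below by $ce^{-\pi^2t_0/2}$. Choose $t_0$ with $e^{\eta\pi^2t_0/2}>\max(C,1/c)$. The standardized steps of $V$ have bounded fourth moments, so the invariance principle applies. It holds uniformly in the scaled starting point, by passage to convergent subsequences. Since $\epsilon_wT\to\pi^2t_0/2$, the result follows. ∎

### 5.2 The upper bound

Fix $\eta\in(0,1/4)$, take $\lambda=e^{-p}$, and put
$$L=(\tfrac12+\eta)p\log p,\quad w=(1+\eta)L,\quad v=(1-2\eta)\epsilon_w,\quad M=\lceil p^{1+\eta}\rceil,\quad\theta=1-1/p.$$
For a chain $0<x_1<\dots<x_k$, also write $V_j=|x_j|-pj$. The pdf of $(S_1,\ldots,S_k)$ is $e^{-|x_k|}$ on chains. So by Mecke's formula, the expected sum of a function $\varphi$ over the $k$-point chains of $\Pi$ is $E\{e^{V_k}\varphi(S_1,\ldots,S_k)\}$.

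Call the chain a *piece* if $k$ is the first index at which either $V_k\notin[-\eta L,L]$ or $k=M$. Call a pair $(k,y)$ *crowded* if $k\le M$ and $V=|y|-pk$ satisfies
$$V>L,\qquad f_k(y)e^V>\lambda.$$
A *record* is either a piece in $\Pi$ for which $(k,x_k)$ is not crowded, or a crowded pair $(k,y)$ with $y\in\Pi$. In the second case no intermediate points are listed, so chains that merge there are counted once. Give each record the weight $e^{vk-\theta V}$, where $V$ is its final excess. We show that the expected total weight $\rho$ of all records tends to zero.

Let $\sigma$ be the time at which the walk $V$ leaves $[-\eta L,L]$. Lemma 4 and the Markov property give $\Pr(\sigma>t)\le Ce^{-(1-\eta)\epsilon_wt}$, and hence $Ee^{v\sigma}\le C$. The records with $V\le L$ thus contribute at most
$$e^{-\eta L/p}Ee^{v\sigma}+e^{L/p+vM}\Pr(\sigma>M)\le Cp^{-\eta/2}+Cp\,e^{-\eta\epsilon_wM}.$$
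This tends to zero, as $\epsilon_wM$ has order $p^\eta/\log^2p$.

Bounding a minimum by a geometric mean, the records with $V>L$ contribute at most
$$\sum_{k\le M}e^{vk}\int_{V>L}\min\{\lambda,f_k(y)e^V\}e^{-\theta V}dy\le Me^{vM-(\theta-1/2)L}\max_{k\le M}\int f_k^{1/2}.$$
The Cauchy–Schwarz inequality, with weight $1+(t-k)^2/k$, gives $(\int g_k^{1/2})^2\le2\pi k^{1/2}$. The logarithm of the right-hand side is therefore at most
$$\tfrac14(1+\eta)p\log p-\tfrac12L+O(p)=-\tfrac14\eta\,p\log p+O(p).$$
So $\rho\le1/2$ for large $p$.

Now consider finite sequences of records, each measured from the endpoint of the one before, and multiply their weights. The listed points are distinct, so by Mecke's formula the total weight $\Xi$ of all sequences has mean $\sum_J\rho^J\le2$.

Any chain of $m$ points of $\Pi$ in $[0,t]^p$ splits into successive pieces, with fewer than $M$ points left over. It thus gives a sequence of records ending at $x_{m'}$ for some $m'>m-M$. As $|x_{m'}|\le pt$,
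$$(v+\theta p)m'\le\theta pt+\log\Xi.$$
For this cube $\mu^{1/p}=t/e$. Letting $t\to\infty$, we obtain
$$c_p\le\frac{e\,\theta p}{\theta p+v}\le\frac e{1+v/p}.\tag{13}$$

### 5.3 The lower bound

Fix $\eta\in(0,1/4)$, and now put
$$w=(\tfrac12-\eta)p\log p,\quad\varepsilon=(1+\eta)\epsilon_w,\quad\lambda=e^{\varepsilon-p},\quad h=\lceil p^{1-\eta}\rceil.$$
Take $T$ from Lemma 4, and let $m=T\lceil p^6/T\rceil$. Then $T$ has order $p\log^2p$, and $B=e^{\varepsilon T}$ is bounded.

Generate a chain of $m$ points from the origin in blocks of $T$ steps. In each block, condition the walk to keep $|V_j|\le w/2$ and to end with $|V_j|\le w/4$. By Lemma 4, the law of each block given the past has density at most $B$ relative to the unconditioned law.

Call a chain *steady* if $|V_j-V_i|\le p/10$ whenever $0\le j-i\le2h$. Such a window meets at most two blocks. The generated chain therefore fails to be steady with probability at most $CmhB^2e^{-cp/h}\to0$. Let $\nu$ be its pdf restricted to steady chains, and form $\Lambda$ as in section 2. Then $E\Lambda\ge1/2$ for large $p$.

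We bound $Z(s)$ in (2) for almost every $s$ with $\nu(s)>0$. Take a nonzero term, put $a_0=b_0=0$ and $s_0=0$, and write
$$k_i=a_i-a_{i-1},\quad l_i=b_i-b_{i-1},\quad y_i=s_{a_i}-s_{a_{i-1}},\quad\Delta_i=|y_i|-pk_i.$$
The vector $y_i$ is an increment over $k_i$ steps of one admissible chain and over $l_i$ steps of another. Hence $|\Delta_i|\le w$ and $|k_i-l_i|\le2w/p\le h$. If $l_i\le h$, steadiness of both chains then forces $k_i=l_i$ and $|\Delta_i|\le p/10$.

Let $J$ be the number of gaps with $l_i\ge2$. For each $i$, mark the last $\min(l_i,h)$ steps leading to index $b_i$. The marked steps form at most $J+1$ intervals, of total length at most $r-J+hJ$. They therefore meet at most $(r-J)/T+3J+2$ blocks.

Remove the conditioning from these blocks, at the cost of a factor $B$ for each. Any other block that now starts outside $[-w/4,w/4]$ is also left unconditioned, which does not affect the domination of $\nu$. Each marked step is then an ordinary step independent of the past. It follows that
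$$\nu_b(s_{a_1},\ldots,s_{a_r})\le e^{\varepsilon(r-J)}B^{3J+2}\prod_{i=1}^r\psi_i,$$
where $\psi_i=f_{l_i}(y_i)$ if $l_i\le h$, and $\psi_i=h^{-p/2}$ otherwise. For large $p$ there are three cases.

- If $l_i=1$, then $\psi_i/\lambda=e^{-\Delta_i-\varepsilon}$.
- If $2\le l_i\le h$, then $|y_i|\ge1.9p$, and (1) gives $\psi_i/\lambda\le(e/3.8)^{p/2}\le e^{-\Delta_i-p/20}$.
- If $l_i>h$, then $e^{\Delta_i}\psi_i/\lambda\le e^{w+p}h^{-p/2}\le e^{p-\eta p(\log p)/2}\le e^{-p/20}$.

The sum of the $\Delta_i$ is the excess of $s$ at index $a_r$, which is at least $-w/2$. So the term is at most
$$B^2e^{w/2}(B^3e^{-p/20})^J.$$
A nonzero term is specified by $r$ together with the position and two lengths of each of these $J$ gaps. There are thus at most $(m+1)m^{3J}$ of them. Summing over $J$ gives $Z(s)\le e^w$ for large $p$. Hence $E\Lambda^2\le e^w$, and
$$\Pr(\Lambda>0)\ge(E\Lambda)^2/E\Lambda^2\ge e^{-w}/4.$$

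When $\Lambda>0$, the process $\Pi$ contains a chain of $m$ points with $|x_m|\le pm+w/2$. Rounding the coordinates of $x_m$ upwards places the chain in one of at most $(2pm)^p$ fixed boxes, each of volume at most $(m+p)^p$. So for $\mu=\lambda(m+p)^p$,
$$\Pr\{H(\mu)\ge m\}\ge e^{-Cp\log p}.$$
By (12), $EH(\mu)\ge m-C(mp\log p)^{1/2}$. Since $EH(\mu)\le c_pe^{\varepsilon/p-1}(m+p)$ and $m\ge p^6$,
$$c_p\ge e^{1-\varepsilon/p}\{1-O(p^{-5/2}\log^{1/2}p)\}.\tag{14}$$

Both $v/p$ in (13) and $\varepsilon/p$ in (14) equal $\{2\pi^2+O(\eta)\}/(p\log p)^2$. Letting $p\to\infty$ and then $\eta\to0$ proves Theorem 3. ∎

## 6. Conclusions

The amount of independent data needed to conceal a batch of order statistics has been found to first order for three variables, and up to a factor tending to one as the number of variables grows. The successful tests differ in kind. For $p=3$, weak evidence is accumulated over all scales. For large $p$, it is enough to look for a single unusually tight run of order $\log n$ points near the diagonal. In every detectable case, the rank test that counts chains also succeeds, since it is the likelihood ratio test.

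Theorems 2 and 3 together show that a batch can be detectable without being the longest chain. Fix $1<A<e$, take $p$ large, and let $N\sim A(n/e)^p$. The batch is then detectable. Yet $c_pA^{1/p}/e>1$, so with high probability independent data already contain chains longer than the batch by a fixed proportion.

Some questions remain. For fixed $p\ge4$, we have not shown that a single critical constant separates the hidden and detectable cases. For $p=4$, Theorem 2 leaves values of $N/n^4$ between about $0.047$ and $0.093$ undecided. The behaviour exactly at the trivariate threshold, and the recovery of the sorted rows themselves, have also not been treated.
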